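# The largest tie in an associated sample and the critical bandwidth for kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** When pairs of sample variables put mass on the diagonal, the sample contains ties. For stationary associated sequences with a bounded density and covariances $O(j^{-a})$, $a\ne3$, we give an exact integral test for the largest tie that can occur in a compact interval. Its worst-case growth exponent is $1/(a+1)$ for $a>3$ and $1-a/4$ for $0<a<3$. For $1<a<3$, the diagonal decomposition used by Henriques and Oliveira lowers the exponent to $(4-a)/(7-a)$. Under that decomposition, for $a>1$ and kernels with a derivative of bounded variation, we deduce the critical bandwidth exponent up to which the kernel density estimator is guaranteed the uniform rate of independent samples.

**Keywords:** association, ties, diagonal decomposition, integral test, kernel estimation.

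**AMS Subject Classification (2020):** 60F15, 62G07, 62G20.

## 1. Introduction

Uniform rates for kernel density estimators under dependence are usually proved assuming that joint densities exist, as in Masry [11] for associated samples. Henriques, Oliveira [7], following Jacob, Oliveira [8] and Oliveira [14], allowed pairs of variables to put mass on the diagonal. They obtained almost optimal rates for geometrically decreasing covariances, but no almost sure rate for polynomially decreasing ones. Further exponential inequalities are due to Douge [3] and Doukhan, Neumann [5]. For polynomial weak dependence, the uniform rates in Doukhan, Louhichi [4] and Ragache, Wintenberger [15] are slower by a power of $n$ than the rate $(\log n/nh_n)^{1/2}$ for independent samples, for which see Stute [16].

Mass on the diagonal means that the sample repeats values, although each variable has a density. We ask how many times a value can be repeated. Under the diagonal decomposition, counting tied pairs bounds the largest tie by $O_P(\sqrt n)$, and we know of no earlier study of its true order. For covariances $O(j^{-a})$, $a\neq3$, we answer the question by an exact integral test (Theorems 3.4 and 4.3). The mechanism changes at $a=3$. Above this value the extremal ties occupy a positive fraction of a run of consecutive observations. Below it they are scattered thinly over a much longer period.

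A tie of size $m$ produces a peak of height of order $m/nh_n$ in the estimator. We show that, on the scale of powers of $n$, this is the only obstruction to the independent rate. Assume the diagonal decomposition and a kernel whose derivative has bounded variation. For $h_n=n^{-\beta}$ the independent rate always holds if $\beta<\beta^*$, and may fail if $\beta>\beta^*$, where
$$\beta^*=\frac{a-1}{7-a}\quad(1<a\le3),\qquad \beta^*=\frac{a-1}{a+1}\quad(a\ge3)$$
(Theorem 4.4). For the usual bandwidth $n^{-1/5}$ the critical decay is therefore $a=2$.

The upper bounds use Newman's [13] approximation to independence and Cantor-like gaps, an idea taken from Merlevède, Peligrad, Rio [12]. We combine these with a truncation at every time scale, and with windows whose width depends on the time scale. The examples extend the moving minima of [7]. They borrow common shocks from Marshall, Olkin [10] and the merging of nearby points from coalescing flows, as in Arratia [1].

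## 2. Definitions and assumptions

The variables $X_i$, $i\in\mathbb Z$, are associated (Esary, Proschan, Walkup [6]) if any two bounded coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance. We count ties in a fixed compact interval, which we take to be $[0,1]$. Put $N_n(x)=\#\{1\le i\le n:X_i=x\}$ and
$$T_n=\max_{x\in[0,1]}N_n(x),\qquad \nu_n(m)=\#\{x\in[0,1]:N_n(x)\ge m\}.$$
The kernel estimator and its uniform deviation are
$$\widehat f_{n,h}(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad \Delta_n(h)=\sup_{x\in\mathbb R}\big|\widehat f_{n,h}(x)-\mathbb E\widehat f_{n,h}(x)\big|.$$
We shall refer to the following assumptions.

**(A1)** The sequence is strictly stationary, associated and square integrable, with marginal density $f\le B_0$.

**(A2)** $\rho_j=\operatorname{Cov}(X_0,X_j)\le Aj^{-a}$ for $j\ge1$, where $a>0$.

**(A3)** For $j\ge1$, the law of $(X_0,X_j)$ is the sum of a measure with density $g_{1,j}$ on $\mathbb R^2$ and the image of a measure $g_{2,j}(x)\,dx$ under $x\mapsto(x,x)$. The functions $\sum_j|g_{1,j}(x,y)-f(x)f(y)|$ and $\sum_jg_{2,j}(x)$ are bounded.

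**(A4)** $K$ is an absolutely continuous probability density, and $K'$ is integrable and of bounded variation.

In [7] it is also required that $f$ and the $g_{2,j}$ be continuous and that both series converge uniformly. We call this stronger condition **(A3′)**. The upper bounds need at most (A3), while the corresponding examples satisfy (A3′). Assumption (A4) covers the Gaussian, triangular and Epanechnikov kernels, but not the uniform one. For $a>1$ define
$$\gamma=\frac{4-a}{7-a}\quad(a\le3),\qquad\gamma=\frac1{a+1}\quad(a\ge3),$$
so that $\beta^*=1-2\gamma$. Positive constants $c,C$ may depend on the constants in the assumptions and on auxiliary exponents.

Let $G$ be bounded and nondecreasing. A real function $V$ of finitely many coordinates is *dominated by $G$* if $|V(x)-V(y)|\le\sum_i|G(x_i)-G(y_i)|$. The first lemma is a form of the inequalities of Newman [13] and Bulinski, Shabanovich [2].

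**Lemma 2.1.** *Assume* (A1). *Let $J_1,\dots,J_r$ be disjoint finite sets, and let $V_l$ be a function of $(X_i)_{i\in J_l}$ dominated by $G$. Let $V_1^*,\dots,V_r^*$ be independent, with $V_l^*$ distributed as $V_l$. Put*
$$\Gamma=\sum_{l<l'}\ \sum_{i\in J_l,\,j\in J_{l'}}\operatorname{Cov}(G(X_i),G(X_j)).$$

*(a) If $r=2$, then $|\operatorname{Cov}(V_1,V_2)|\le\Gamma$.*

*(b) If $\Psi\in C^3(\mathbb R)$ vanishes outside $[-t,t]$, then*
$$\Big|\mathbb E\Psi\Big(\sum V_l\Big)-\mathbb E\Psi\Big(\sum V_l^*\Big)\Big|\le Ct\|\Psi'''\|_\infty\Gamma .$$

*Proof:* With $W_l=\sum_{i\in J_l}G(X_i)$, the functions $W_l\pm V_l$ are nondecreasing. Adding the nonnegative covariances $\operatorname{Cov}(W_1+V_1,W_2\pm V_2)$ and $\operatorname{Cov}(W_1-V_1,W_2\mp V_2)$ gives (a).

Apply (a) to the sines and cosines of $\xi(V_1+\dots+V_{l-1})$ and $\xi V_l$, for $l=2,\dots,r$. It follows that the characteristic functions of the two sums differ by at most $4\xi^2\Gamma$. Moreover $\int\xi^2|\widehat\Psi(\xi)|\,d\xi\le Ct\|\Psi'''\|_\infty$, by Cauchy–Schwarz and Plancherel when $t=1$, and by scaling in general. Fourier inversion gives (b). ∎

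For $\delta>0$, the *cells* of width $\delta$ are $I_k=[k\delta,(k+1)\delta)$, $k\in\mathbb Z$. Let $\phi_k$ be the trapezoidal function equal to $1$ on $I_k$ and to $0$ outside $\widetilde I_k=I_{k-1}\cup I_k\cup I_{k+1}$. It is dominated by $G_k(u)=\delta^{-1}\int_{-\infty}^u\mathbf 1_{\widetilde I_k}$.

Under (A1) the function $H_j(u,v)=\operatorname{Cov}(\mathbf 1_{X_0>u},\mathbf 1_{X_j>v})$ is nonnegative, so Hoeffding's formula yields
$$\sum_k\operatorname{Cov}(G_k(X_0),G_k(X_j))=\iint\sum_kG_k'(u)G_k'(v)H_j(u,v)\,du\,dv\le3\delta^{-2}\rho_j.\tag{2.1}$$

**Lemma 2.2.** *Assume* (A1)–(A3), *with $a>1$.*

*(a) If $0\le\psi\le1$ and $\int\psi\le1$, then $\operatorname{Var}\big(\sum_{i=1}^n\psi(X_i)\big)\le Cn\int\psi$.*

*(b) For $L\ge1$, $\ \sum_{j>L}\mathrm P(X_0=X_j\in[0,1])\le CL^{(1-a)/3}$.*

*Proof:* We have
$$\operatorname{Cov}(\psi(X_0),\psi(X_j))=\int\psi^2g_{2,j}+\iint\psi(x)\psi(y)\big(g_{1,j}(x,y)-f(x)f(y)\big)\,dx\,dy,$$
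which gives (a). For (b), take $\delta\le1$ and $\psi=\phi_k$. Sum over $j>L$ and over the at most $2/\delta$ cells meeting $[0,1]$. By Lemma 2.1(a) and (2.1), the sum in (b) is at most $C\delta+C\delta^{-2}L^{1-a}$. Choose $\delta=L^{(1-a)/3}$. ∎

We also need an elementary bound. If the $Y_l$ are independent with values in $[0,b]$, and $\sum\mathbb EY_l\le\mu\le e^{-2}t$, then
$$\mathrm P\Big(\sum Y_l\ge t\Big)\le e^2\,\frac\mu t\,e^{-t/b}.\tag{2.2}$$
This follows from Chernoff's bound $(e\mu/t)^{t/b}$ if $t\ge b$, and from Markov's inequality otherwise.

A *block* is a finite set of consecutive integers. From now on $L$ and $\ell$ range over $1,2,4,\dots$, and the blocks $\{jL,\dots,(j+1)L-1\}$ are called *dyadic*. Given $\theta\in(0,1)$, a subset $S$ of a block $J$ is *spread in $J$* if it satisfies the Frostman-type condition
$$|S\cap J'|\le4|S|\,(|J'|/|J|)^\theta\quad\text{for every block }J'.$$
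A disjoint union of sets spread in $J$ is spread in $J$. Finally, put $\eta=(96e^2B_0)^{-1}$.

## 3. Main results

We first estimate the probability that a spread set of observations falls in one cell. We then remove the spread condition, and apply the result to ties and to the estimator.

**Lemma 3.1.** *Assume* (A1), (A2), *and fix $\theta\in(0,1)$. Let $M_k$ be the largest size of a set $S$, spread in $J_0=\{0,\dots,L-1\}$, such that $X_i\in I_k$ for all $i\in S$. If $m>0$ and the cell width satisfies $\delta\le\eta m/L$, then*
$$\sum_k\mathrm P(m\le M_k<2m)\le CL^{2-a}(m\delta)^{-2}.$$

*Proof:* We may suppose $m\le L=2^R$. The dyadic subblocks of $J_0$ of length $L2^{-s}$ are said to have level $s$. Put $b_s=8m2^{-s\theta}$ and
$$\mu_k=L\,\mathbb E\phi_k(X_0).$$
Then $\mu_k\le e^{-2}m/32$ and $\sum_k\mu_k\le3L$.

*Step 1: gaps.* For $s=1,\dots,R$, delete the first $\lfloor L4^{-s}/2\rfloor$ points of every block of level $s$. The remaining set $\mathcal C$ has at least $L/2$ points. Points of $\mathcal C$ in different blocks of level $s$ are at distance at least $L4^{-s}/2$.

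Let $E_k$ be the event that there is a set $S'\subset\mathcal C$ with $|S'|\ge m/8$, with $X_i\in I_k$ on $S'$, and with $|S'\cap J|\le b_s$ for every $s$ and every block $J$ of level $s$.

Suppose $m\le M_k<2m$, and let $S$ attain $M_k$. Then
$$\sum_{|r|<L}|(S+r)\cap\mathcal C|=|S||\mathcal C|\ge mL/2 .$$
There are fewer than $2L$ terms, each at most $2m$. So at least $L/8$ of them are at least $m/8$. For each such $r$, the event $E_k$ occurs for the sequence $(X_{i-r})$. Stationarity gives
$$\mathrm P(m\le M_k<2m)\le16\,\mathrm P(E_k).$$

*Step 2: truncation at all levels.* Fix a smooth function $\tau$ with $0\le\tau'\le1$, equal to the identity on $(-\infty,1]$ and constant on $[2,\infty)$. Put $\tau_s(y)=b_s\tau(y/b_s)$, so that
$$\min(y,b_s)\le\tau_s(y)\le\min(y,2b_s).$$
Define $Y_{\{i\}}=\tau_R(\mathbf 1_{\mathcal C}(i)\phi_k(X_i))$. For a block $J$ of level $s<R$ with halves $J',J''$, define
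$$Y_J=\tau_s(Y_{J'}+Y_{J''}).$$
By induction, $Y_J$ is a function of $(X_i)_{i\in J\cap\mathcal C}$ dominated by $G_k$, and
$$0\le Y_J\le\min\Big(2b_s,\sum_{i\in J}\phi_k(X_i)\Big).$$
Also by induction, $Y_J\ge|S'\cap J|$ on $E_k$.

Take a smooth nondecreasing $\Phi$, equal to $0$ up to $m/16$ and to $1$ from $m/8$ on, with $|\Phi^{(r)}|\le Cm^{-r}$ for $r\le3$. Let $e_s$ be the expectation of $\Phi(Y_{J_0})$ when the vectors $(X_i)_{i\in J}$, for $J$ of level $s$, are replaced by independent copies. Then $\mathrm P(E_k)\le e_0$. By (2.2), $e_R\le C(\mu_k/m)e^{-cL^\theta}$. Since $m\le L$ and $\delta\le\eta m/L$,
$$\sum_ke_R\le C\frac Lme^{-cL^\theta}\le CL^{4-a}m^{-4}\le CL^{2-a}(m\delta)^{-2}.\tag{3.1}$$

*Step 3: passing from $e_s$ to $e_{s+1}$.* We make the two halves of each block of level $s$ independent, one block at a time. When $J$ is being treated, the variables $Y$ of the other blocks of level $s$ are independent of each other and of the variables in $J$. Whether already treated or not, they lie in $[0,2b_s]$, and their sum $Z$ has mean at most $\mu_k$.

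Conditionally on them, $\Phi(Y_{J_0})=\Psi(Y_{J'}+Y_{J''})$. Here $\Psi=\Phi\circ F$, and $F$ is a composition of $\tau_0,\dots,\tau_s$ and translations. As the $b_l$ decrease geometrically,
$$|F'|\le1,\qquad|F''|\le\sum_{l\le s}\|\tau_l''\|_\infty\le\frac C{b_s},$$
$$|F'''|\le\sum_{l\le s}\|\tau_l'''\|_\infty+3\Big(\sum_{l\le s}\|\tau_l''\|_\infty\Big)^2\le\frac C{b_s^2}.$$
Hence $|\Psi^{(r)}|\le Cb_s^{-r}$ for $0\le r\le3$. Multiply $\Psi$ by a smooth cutoff equal to $1$ on $[0,4b_s]$ and supported in $[-5b_s,5b_s]$. Lemma 2.1(b) then bounds the change in the conditional expectation by
$$Cb_s^{-2}\sum_{i\in J'\cap\mathcal C,\ j\in J''\cap\mathcal C}\operatorname{Cov}(G_k(X_i),G_k(X_j)).$$

Furthermore $F\le Z+2b_s$, so $\Psi$ vanishes identically unless $Z>m/16-2b_s$. This event has probability at most $C\exp(-c2^{s\theta})$, uniformly in $k$. Indeed, (2.2) applies when $2b_s\le m/32$, and otherwise $s$ is bounded.

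Level $s$ involves at most $L^2$ pairs $(i,j)$, all at distance at least $L4^{-s}/8$. By (2.1) and (A2),
$$\sum_k|e_s-e_{s+1}|\le C\exp(-c2^{s\theta})\,4^{s(\theta+a)}L^{2-a}(m\delta)^{-2}.$$
Summing over $s$ and adding (3.1) completes the proof. ∎

Let $Z(L,m,\delta)$ be the number of cells of width $\delta$ containing at least $m$ of the observations $X_0,\dots,X_{L-1}$.

**Lemma 3.2.** *Assume* (A1), (A2). *Let $m>0$, and let $\delta\le\eta m/L$ be an integer power of $2$. Then, for each $\varepsilon>0$,*
$$\mathbb EZ(L,m,\delta)\le\begin{cases}CL^{4-a}m^{-4},&a<3,\\ CLm^{-a-1}(L/m)^\varepsilon,&a\ge3.\end{cases}$$
*The same bounds hold for the expected number of values taken at least $m$ times in a block of length $L$.*

*Proof:* Suppose $m\le L$, as otherwise there is nothing to prove. For each cell counted by $Z$, let $S$ be the set of indices of its observations. Attach to the cell a dyadic block $J\subset J_0$ maximizing $|S\cap J|/|J|^\theta$.

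Every subblock $J'$ of $J$ is covered by at most two dyadic subblocks of $J$ of length less than $2|J'|$. Thus $S\cap J$ is spread in $J$. If $|J|=\ell$, comparison with $J_0$ gives
$$\ell\ge|S\cap J|\ge m_\ell:=m(\ell/L)^\theta .$$

Let $\delta_\ell$ be the largest power of $2$ not exceeding $\eta m_\ell/\ell$. Then $\delta_\ell\ge\delta$, so each cell of width $\delta$ lies in one of width $\delta_\ell$. Define $M_k$ for the block $J$ and the width $\delta_\ell$. Since disjoint unions of spread sets are spread, the number of cells attached to $J$ is at most
$$m_\ell^{-1}\sum_kM_k\mathbf 1_{M_k\ge m_\ell}.$$
By Lemma 3.1 with thresholds $2^rm_\ell$, its expectation is at most
$$C\sum_{r\ge0}2^{r}\ell^{2-a}(2^rm_\ell\delta_\ell)^{-2}\le C\ell^{4-a}m_\ell^{-4}.$$
There are $L/\ell$ blocks of length $\ell$, so
$$\mathbb EZ(L,m,\delta)\le CLm^{-4}\sum_{\ell:\ m_\ell\le\ell\le L}\ell^{3-a}(L/\ell)^{4\theta}.$$

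If $a<3$, take $\theta=(3-a)/8$. The sum is then of the order of its last term.

If $a\ge3$, the terms decrease geometrically. The condition $m_\ell\le\ell$ means that $\ell\ge\ell_0:=m(m/L)^{\theta/(1-\theta)}$. The bound becomes $CL\ell_0^{-a-1}$, which suffices for small $\theta$.

The last assertion follows from Fatou's lemma as $\delta\to0$. ∎

**Theorem 3.3.** *Assume* (A1), (A2). *For all $n,m\ge1$:*

*(i) if $0<a<3$, then $\mathbb E\nu_n(m)\le Cn^{4-a}m^{-4}$;*

*(ii) if $a>3$, then $\mathbb E\nu_n(m)\le Cnm^{-(a+1)}$;*

*(iii) if $1<a<3$ and* (A3) *holds, then $\mathbb E\nu_n(m)\le Cnm^{-(7-a)/(4-a)}$.*

*Proof:* Part (i) is Lemma 3.2 with $n\le L<2n$.

(ii) We must remove the factor $(L/m)^\varepsilon$ from Lemma 3.2. We may suppose that $m$ is a power of $2$ with $16\le m\le n$. Put
$$\kappa=\frac{a-3}4,\qquad\varepsilon=\frac\kappa{2a+6},\qquad t_s=m(1-2^{-s\varepsilon-1}).$$
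Let $S$ be the index set of a tie counted by $\nu_n(m)$. Its *type* is the least $s\ge0$ such that some block of length $2^sm$ contains at least $t_s$ points of $S$.

A tie of type $0$ has at least $m/4$ points in a dyadic block of length $m$. By Lemma 3.2, these ties contribute at most $Cnm^{-a-1}$.

For a tie of type $s\ge1$ we have $2^{s-1}m<n$. Put
$$\ell=2^{s-3}m,\qquad d=(t_s-t_{s-1})/9\asymp m2^{-s\varepsilon}.$$
Cover the block defining the type by at most nine dyadic blocks of length $\ell$, and let $J_1$ be the one containing most points of $S$. By minimality of $s$, the block $J_1$ and its two neighbours together contain fewer than $t_{s-1}$ points. Hence some block $J_2$ of the cover, not adjacent to $J_1$, contains at least $d$ points, and so does $J_1$. There are at most $Cn/\ell$ possible pairs $(J_1,J_2)$.

Fix such a pair, and let $\delta$ be the largest power of $2$ not exceeding $\eta2^{-s\kappa}d/(6\ell)$. Let $N_{l,k}$ be the number of observations of $J_l$ in $I_k$. The number of ties with at least $d$ points in both blocks is at most
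$$\sum_{r\ge1}\sum_k\mathbf 1\{N_{1,k}\ge rd,\ N_{2,k}\ge rd\}.\tag{3.2}$$
With $t=rd$, the indicator is at most $W_{1,k}W_{2,k}$, where
$$W_{l,k}=\min\Big\{1,\Big(\frac2t\sum_{i\in J_l}\phi_k(X_i)-1\Big)_+\Big\}.$$
Markov's inequality gives $\mathbb EW_{l,k}\le C2^{-s\kappa}$. If $W_{l,k}>0$, one of the three cells in $\widetilde I_k$ contains at least $t/6$ observations of $J_l$. Lemma 3.2, and then Lemma 2.1(a) with (2.1), give
$$\sum_k\mathbb EW_{l,k}\le C\ell t^{-a-1}(\ell/t)^\varepsilon,\qquad\sum_k|\operatorname{Cov}(W_{1,k},W_{2,k})|\le C\ell^{2-a}(t\delta)^{-2}.$$
Summing over $r$, the expectation of (3.2) is at most
$$C\ell m^{-a-1}\Big(2^{-s(\kappa-(a+3)\varepsilon)}+2^{-s(a-3-2\kappa-4\varepsilon)}\Big)\le C\ell m^{-a-1}2^{-s\kappa/2}.$$
Multiplying by $Cn/\ell$ and summing over $s$ proves (ii).

(iii) Choose $L\asymp m^{3/(4-a)}$. If $L\ge n$, part (i) suffices. Suppose $L<n$.

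Consider a tie of size at least $m$ with fewer than $m/6$ points in every dyadic block of length $L$. Each of its points is at distance greater than $L$ from at least $m/2$ others. So the tie contains at least $m^2/4$ pairs at distance greater than $L$. We count these ties by Lemma 2.2(b), and all other ties by Lemma 3.2:
$$\mathbb E\nu_n(m)\le Cnm^{-2}L^{(1-a)/3}+CnL^{3-a}m^{-4}.$$
Both terms have the required order. ∎

The proofs of (i) and (ii) also apply when ties are counted on the whole line.

**Theorem 3.4.** *Let $m_n\ge1$ be nondecreasing. In cases (i), (ii) and (iii) of Theorem 3.3 consider, respectively, the series*
$$\sum_nn^{3-a}m_n^{-4},\qquad\sum_nm_n^{-(a+1)},\qquad\sum_nm_n^{-(7-a)/(4-a)}.\tag{3.3}$$
*If the series converges, then $T_n/m_n\to0$ almost surely.*

*Proof:* Convergence forces $m_n\to\infty$. Fix $\varepsilon>0$. For large $n$, Theorem 3.3 bounds $\mathrm P(T_{2n}\ge\varepsilon m_n)$ by a constant times the sum of the terms of the series with index in $(n/2,n]$. Apply the Borel–Cantelli lemma along the powers of $2$, and use the monotonicity of $T_n$ and $m_n$. ∎

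The next result bounds the deviation of the estimator by the independent rate plus, up to a factor $n^\varepsilon$, the peak produced by a tie of size $n^\gamma$.

**Theorem 3.5.** *Assume* (A1)–(A4), *with $a>1$ and $a\ne3$. Let $\underline h_n=n^{2\gamma-1}$ if $a<3$, and $\underline h_n=1/n$ if $a>3$. For every $\varepsilon>0$ there is a constant $C$ such that, almost surely, for all large $n$ and all $h\in[\underline h_n,1]$,*
$$\Delta_n(h)\le C\left(\sqrt{\frac{\log n}{nh}}+\frac{n^{\gamma+\varepsilon}}{nh}\right).$$

*Proof:* Write $\Sigma_q(\psi)=\sum_{i=1}^q(\psi(X_i)-\mathbb E\psi(X_i))$. Let $n$ and $\delta\in[\underline h_n,1]$ be powers of $2$, with $n$ large. For a large constant $B$, put
$$m=n^{\gamma+\varepsilon/2},\qquad M=B\sqrt{n\delta\log n}+n^{\gamma+\varepsilon},\qquad\Lambda_{j,k}(u)=\big(1-|2^ju/\delta-k|\big)_+ .$$
We shall prove that, outside an event of probability $Cn^{-c}$,
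$$|\Sigma_q(\Lambda_{j,k})|\le C2^j(j+1)^{-2}M\qquad(q\le n,\ 1\le2^j\le n,\ k\in\mathbb Z).\tag{3.4}$$

*Step 1: (3.4) suffices.* Let $h\le\delta<2h$ and $\psi(u)=K((x-u)/h)$. Successive linear interpolation on the grids $2^{-j}\delta\mathbb Z$ gives the Faber–Schauder expansion $\psi=\sum_{j\ge0}\sum_k\alpha_{j,k}\Lambda_{j,k}$.

For $j=0$ we have $\sum_k|\alpha_{0,k}|=\sum_k\psi(k\delta)\le1+\|K'\|_1$. For $j\ge1$ the coefficients are second differences, and $\sum_k|\alpha_{j,k}|$ is at most $2^{-j}\delta$ times the total variation of $\psi'$. Thus $\sum_k|\alpha_{j,k}|\le C2^{-j}$ for all $j$.

Using (3.4), and the trivial bound $n$ when $2^j>n$, we obtain $|\Sigma_q(\psi)|\le CM$ for all $x$. There are $O(\log n)$ values of $\delta$. The theorem follows from the Borel–Cantelli lemma, taking $q\in(n/2,n]$.

*Step 2: truncation.* The definitions of $\gamma$ and $\underline h_n$ give
$$n\delta^{a-3}m^{-a-1}\le n^{-\varepsilon(a+1)/2}\le n^{-\varepsilon}.\tag{3.5}$$
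Let $L$ be the largest power of $2$ not exceeding $\min(n,\eta m/\delta)$. Lemma 3.2 yields
$$\frac nL\,\mathbb EZ(L,t,\delta)\le Cn^{-\varepsilon}(m/t)^4,\qquad t\ge m.\tag{3.6}$$
Here we used (3.5) if $a<3$, and $nm^{-a-1}\le n^{-2\varepsilon}$ if $a>3$.

Divide $\{1,\dots,n\}$ into blocks $J_l$ of length $L$. For $\Lambda=\Lambda_{j,k}$ put
$$V_l=\min\Big(2m,\sum_{i\in J_l}\Lambda(X_i)\Big).$$
Each $\Lambda$ vanishes outside two cells of width $\delta$. By (3.6), outside an event of probability $Cn^{-\varepsilon}$, the truncation has no effect for any $j,k,l$. Its total effect on the means is at most
$$\frac nL\int_{2m}^\infty\mathbb EZ(L,t/2,\delta)\,dt\le Cm.$$
Outside the same event, an incomplete block contributes at most $Cm$ to $|\Sigma_q(\Lambda)|$. It therefore suffices to bound the partial sums of $V_l-\mathbb EV_l$.

We also discard the event $\max_{1\le i\le n}|X_i|>n$, which has probability $O(1/n)$. The functions $\Lambda$ centred outside $[-n-1,n+1]$ then satisfy $|\Sigma_q(\Lambda)|\le C$. Only $O(n^3)$ functions remain.

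*Step 3: comparison with independent blocks.* For $0\le r\le\log_2(n/L)$, divide $\{1,\dots,n/L\}$ into $2^r$ equal segments. Every initial segment is a disjoint union of such segments, at most one for each $r$. Let $Q$ consist of the odd elements, or of the even elements, of one segment, and put
$$t=2^j(j+1)^{-2}(r+1)^{-2}M.$$
Apply Lemma 2.1(b) with a function $0\le\Psi\le1$ equal to $1$ on $[-t/2,t/2]$. This gives
$$\mathrm P\Big(\Big|\sum_{l\in Q}(V_l-\mathbb EV_l)\Big|\ge t\Big)\le\mathrm P\Big(\Big|\sum_{l\in Q}(V_l^*-\mathbb EV_l)\Big|>\frac t2\Big)+\frac{C\Gamma}{t^2},\tag{3.7}$$
where $\Gamma$ is computed with the function $G_k$ for the width $2^{-j}\delta$.

Truncation does not increase variance. By Lemma 2.2(a), the independent sum has variance at most $C2^{-r}n\delta$. Bernstein's inequality bounds the first term on the right of (3.7) by
$$2\exp\big(-c\min(B^2\log n,\ n^{\varepsilon/2}/\log^2n)\big)\le Cn^{-6},$$
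if $B$ is large. There are $O(n^4)$ such terms.

The second term vanishes if $L=n$. Otherwise $L\ge cm/\delta$. For fixed $j$ and $r$, its sum over $k$ and $Q$ is, by (2.1) and (3.5), at most
$$Ct^{-2}4^j\delta^{-2}n\sum_{i>L}\rho_i\le C(\log n)^8\,\frac{nL^{1-a}}{(M\delta)^2}\le C(\log n)^8n^{-\varepsilon}.$$
There are $O(\log^2n)$ pairs $(j,r)$. So, with probability at least $1-Cn^{-c}$, none of the events on the left of (3.7) occurs. Adding the thresholds $t$ over $r$ gives (3.4). ∎

## 4. Examples and convergence rates

### 4.1. Moving minima with limited reach

Let $U_i$, $i\in\mathbb Z$, be independent with a compactly supported $C^\infty$ density $p$ that is positive on $[0,2]$. For $L=1,2,4,\dots$ choose $\delta_L\in(0,1]$ and $w_L\in[0,1]$, and put
$$\lambda_L=w_LL^{-a-1}\delta_L^{-4}.$$
We require that $\kappa_0=\sum_LL\lambda_L\delta_L$ be finite.

Independently of the $U_i$, let $\Pi$ be a Poisson process of *traps* $(L,t,x)$, with $t\in\mathbb Z$ and $x\in\mathbb R$, having intensity $\lambda_L\,dx$ for each $(L,t)$. A trap is active at the times $t\le i<t+L$, when it pulls the points of $(x,x+\delta_L]$ down to $x$. More precisely,
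$$X_i=U_i\wedge\inf\{x:\ (L,t,x)\in\Pi,\ t\le i<t+L,\ U_i\le x+\delta_L\}.\tag{4.1}$$

For $a>1$, the *standard choice* is $\delta_L=1$ if $a\ge3$, and $\delta_L=L^{(1-a)/3}$ if $a<3$. Writing $s_L=L\delta_L$, it satisfies
$$\lambda_L=w_Ls_L^{-1/\gamma},\qquad\sum_LLs_L^{-1/\gamma}<\infty.\tag{4.2}$$

**Proposition 4.1.** *The sequence (4.1) is ergodic, has a compactly supported $C^\infty$ density, and satisfies* (A1) *and* (A2). *With the standard choice it also satisfies* (A3′), *provided that $a\ge3$ or $w_L\to0$.*

*Proof:* The sequence is a factor of an independent identically distributed sequence, so it is stationary and ergodic. Each $X_i$ is nondecreasing in $U_i$ and nonincreasing in $\Pi$. Bounded decreasing functions of a Poisson process are nonnegatively correlated, by the Harris–FKG inequality (Last, Penrose [9, Theorem 20.4]). Conditioning on the $U_i$, which are themselves associated, proves association.

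By translation invariance, $D=U_0-X_0\in[0,1]$ is independent of $U_0$. Hence $f(u)=\mathbb Ep(u+D)$, which is smooth and compactly supported. Also $\pi_0:=\mathrm P(D=0)=e^{-\kappa_0}>0$.

*The law of a pair.* Given $U_0=y>u$, the event $X_0>u$ means that no trap active at time $0$ has $x\in[y-\delta_L,u]$. Given also $U_j=y'>v$, the traps forbidden by both $X_0>u$ and $X_j>v$ have total intensity $R_j(\max(y,y')-\min(u,v))$, where
$$R_j(z)=\sum_L(L-j)_+\lambda_L(\delta_L-z)_+ .$$
The conditional probability of both events is therefore the product of their conditional probabilities, multiplied by $e^{R_j}$.

On $(0,\infty)$ the function $e^{R_j}-1$ is convex and nonincreasing, and it vanishes from $1$ on. So
$$e^{R_j(z)}-1=\int(\delta-z)_+\,q_j(d\delta)$$
for a positive measure $q_j$ on $(0,1]$. Differentiating gives $q_j((z,1])\le e^{\kappa_0}\sum_{L>j,\ \delta_L>z}L\lambda_L$. Thus, for every nondecreasing $\chi\ge0$,
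$$\int\chi\,dq_j\le e^{\kappa_0}\sum_{L>j}L\lambda_L\,\chi(\delta_L).\tag{4.3}$$

Now $(\delta-\max(y,y')+\min(u,v))_+$ is the length of $\{x:\ x\le u,v\ \text{ and }\ y,y'\le x+\delta\}$. Integrating over $y,y'$ gives
$$H_j(u,v)=\iint F_{x,\delta}(u)F_{x,\delta}(v)\,dx\,q_j(d\delta),\tag{4.4}$$
where
$$F_{x,\delta}(u)=\mathbf 1_{u\ge x}\,\mathrm P(X_0>u,\ U_0\le x+\delta).$$
We have $0\le F_{x,\delta}\le C\delta\mathbf 1_{[x,x+\delta]}$, and $F_{x,\delta}=0$ for $x$ outside a fixed compact set. By (4.3),
$$\rho_j=\iint H_j\le C\sum_{L>j}L\lambda_L\delta_L^4\le Cj^{-a},$$
which is (A2).

*The diagonal decomposition.* With the standard choice, $\sum L\lambda_L<\infty$, so $\mathrm P(0<D\le\delta)\le C\delta$. For fixed $\delta$, write $F_{x,\delta}(u)=\sigma_x((u,\infty))$. The signed measure $\sigma_x$ has density
$$p_x(u)=\mathbb E\big[p(u+D)\mathbf 1_{D\le x+\delta-u}\big]=\pi_0p(u)+O(\delta)$$
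on $(x,x+\delta)$, and an atom at $x$ of mass $-F_{x,\delta}(x)=-\int_x^{x+\delta}p_x$.

By (4.4), the law of $(X_0,X_j)$ minus the product of its marginals is $\iint\sigma_x\otimes\sigma_x\,dx\,q_j(d\delta)$. The diagonal part of $\int\sigma_x\otimes\sigma_x\,dx$ has the continuous density
$$F_{x,\delta}(x)^2=\Big(\int_0^\delta p(x+z)\,\mathrm P(D<z)\,dz\Big)^2\le C\delta^2 .$$
The remaining part has a symmetric density that vanishes for $|u-v|\ge\delta$. For $u<v<u+\delta$ this density equals
$$\int_{v-\delta}^up_x(u)p_x(v)\,dx-F_{u,\delta}(u)\,p_u(v)=-\pi_0^2p(u)^2(v-u)+O(\delta^2).$$
So the decomposition in (A3) exists, and $g_{2,j}$ is continuous by dominated convergence. By (4.3),
$$\sum_{j\ge j_0}\Big(|g_{1,j}(u,v)-f(u)f(v)|+g_{2,j}(u)\Big)\le C\sum_{L>j_0}L^2\lambda_L\Big(|u-v|\mathbf 1_{|u-v|<\delta_L}+\delta_L^2\Big).$$
If $a\ge3$, the right side is $O(j_0^{1-a})$. If $a<3$, then $L^2\lambda_L=w_L/\delta_L$ and the $\delta_L$ decrease geometrically, so the right side is at most $C\sup_{L>j_0}w_L$. This proves (A3′). ∎

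Adding a trap $\omega=(L,t,x)$ to $\Pi$ changes $X_i$ to $x$ for $i$ in
$$S_\omega=\{t\le i<t+L:\ X_i>x,\ U_i\le x+\delta_L\},$$
and changes nothing else.

**Lemma 4.2.** *(a) There is $c_0>0$ such that $\mathrm P(|S_\omega|\ge c_0L\delta_L)\ge c_0$ whenever $x\in[0,1]$ and $L\delta_L\ge1$.*

*(b) Let $\mathcal W$ be a set of traps of finite intensity $\mu$, and let traps be declared good by a measurable rule depending on the whole configuration. Suppose that each $\omega\in\mathcal W$, when added to $\Pi$, is good with probability at least $c_1$. Then $\Pi\cap\mathcal W$ contains a good trap with probability at least $c_1^2\mu/(1+\mu)$.*

*Proof:* We have $\mathbb E|S_\omega|\ge\pi_0L\delta_L\min_{[0,2]}p$. Also $|S_\omega|$ is at most a binomial variable with mean at most $CL\delta_L$, so $\mathbb E|S_\omega|^2\le C(L\delta_L)^2$. The Paley–Zygmund inequality gives (a).

Let $Y$ be the number of good traps in $\Pi\cap\mathcal W$. The Mecke formula [9, Theorem 4.1] expresses $\mathbb EY$ as the integral over $\mathcal W$ of the probability that an added trap is good. So $\mathbb EY\ge c_1\mu$. As $Y\le|\Pi\cap\mathcal W|$, we have $\mathbb EY^2\le\mu+\mu^2$. Cauchy–Schwarz gives (b). ∎

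### 4.2. The integral test is exact

**Theorem 4.3.** *Let $m_n\ge1$ be nondecreasing, and suppose that the series (3.3) diverges in one of the cases (i), (ii), (iii). Then there is a sequence satisfying the assumptions of that case for which*
$$\limsup_{n\to\infty}T_n/m_n=\infty\quad\text{almost surely}.$$
*It has a compactly supported $C^\infty$ density, and in cases (ii) and (iii) it satisfies* (A3′).

*Proof:* Shifting the sequence by one step lowers $T_n$ by at most $1$. The event in the statement is therefore contained in its preimage under the shift, and has probability $0$ or $1$ for an ergodic sequence. Moreover, $m_n$ can be multiplied by a sequence increasing slowly to infinity without destroying the divergence. So it suffices to construct, whenever the series diverges and $m_n\to\infty$, a sequence (4.1) such that
$$\mathrm P(T_n\ge c_0m_n\text{ infinitely often})>0.\tag{4.5}$$

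*Case (i).* If $m_{2L}>L^{1-a/8}$, take $w_L=0$ and $\delta_L=1$. Otherwise take $\delta_L=m_{2L}/L$, and choose $w_L\le1$ so that
$$L\lambda_L=\min(1,\ L^{4-a}m_{2L}^{-4}).$$
Then $\kappa_0\le\sum_LL^{-a/8}<\infty$. By monotonicity, $\sum_LL^{4-a}m_{2L}^{-4}$ diverges, and the discarded terms are at most $L^{-a/2}$. Hence
$$\mathcal W=\{(L,t,x):\ 1\le t\le L,\ x\in[0,1],\ w_L>0\}$$
has infinite intensity. Assign to each of its traps the sample size $n=2L$.

*Cases (ii) and (iii).* The series is $\sum m_n^{-1/\gamma}$. Use the standard choice, and let $L(t)$ be the least $L$ with $s_L\ge m_{2t}$. Since $s_{L(t)}\le2m_{2t}$, the series $\sum_ts_{L(t)}^{-1/\gamma}$ diverges. Its terms with $t<L(t)$ have a finite sum, by (4.2). Each value of $L(t)$ occurs finitely often. We can therefore let $w_L\to0$ so slowly that
$$\mathcal W=\{(L(t),t,x):\ t\ge L(t),\ x\in[0,1]\}$$
has infinite intensity. Assign to each of its traps the sample size $n=2t$.

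In all cases, a trap with assigned size $n$ is active only within $\{1,\dots,n\}$ and has $L\delta_L\ge m_n$. The traps assigned to each $n$ have finite intensity. Call a trap good if $N_n(x)\ge c_0m_n$. Apply Lemma 4.2 to the traps with $n_0\le n\le n_1$, and let $n_1\to\infty$. For every $n_0$, with probability at least $c_0^2$, we have $T_n\ge c_0m_n$ for some $n\ge n_0$. This gives (4.5). ∎

At $a=3$ we determine only the exponent. Theorem 3.4, applied with a smaller $a$, gives $T_n=o(n^{1/4+\varepsilon})$ almost surely. The construction for case (ii) remains valid at $a=3$, and gives a sequence with $\limsup T_n/n^{1/4}=\infty$.

### 4.3. The critical bandwidth

**Theorem 4.4.** *Let $a>1$, let $K$ satisfy* (A4), *and let $h_n=n^{-\beta+o(1)}$ with $0<\beta<1$.*

*(a) If $\beta<\beta^*$, every sequence satisfying* (A1)–(A3) *has*
$$\Delta_n(h_n)=O\left(\sqrt{\frac{\log n}{nh_n}}\right)\quad\text{almost surely}.$$

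*(b) There is a sequence satisfying* (A1), (A2) *and* (A3′), *with a $C^\infty$ density, such that whenever $\beta>\beta^*$ and $\gamma'<\gamma$,*
$$\liminf_{n\to\infty}\mathrm P\left(\Delta_n(h_n)\ge\frac{n^{\gamma'}}{nh_n}\right)>0 .$$
*For this sequence and these bandwidths, the rate in (a) fails even in probability.*

*Proof:* If $\beta<1-2\gamma$, then $h_n\ge\underline h_n$ eventually, and $n^{\gamma+\varepsilon}=o(\sqrt{nh_n})$ for small $\varepsilon$. So (a) follows from Theorem 3.5. If $a=3$, apply that theorem with a slightly smaller $a$, using the continuity of $\beta^*$.

For (b), use the standard choice with $w_L=1/\log_2(2L)$. Fix $\gamma''$ with
$$\max\{\gamma',(1-\beta)/2\}<\gamma''<\gamma,$$
and choose $L$ with $s_L\asymp n^{\gamma''}$. Then $L=o(n)$, and $n\lambda_L\to\infty$ by (4.2). Also $\delta_L\ge cn^{-\beta^*}$. This is trivial for $a\ge3$, and follows from $\delta_L=s_L^{(1-a)/(4-a)}$ for $a<3$. Consequently
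$$Lh_n=o(s_L),\qquad\sqrt{nh_n}=o(s_L).$$

Fix $z$ with $K(z)>0$. For a trap $\omega=(L,t,x)$ with $1\le t\le n/2$ and $x\in[0,1]$, put $\psi(u)=K((x+h_nz-u)/h_n)$. Before $\omega$ is added, $\Sigma_n(\psi)$ has variance at most $Cnh_n$, by Lemma 2.2(a). Adding $\omega$ changes $\Sigma_n(\psi)$ by an amount that is at least
$$K(z)|S_\omega|-\sum_{t\le i<t+L}\psi(X_i),$$
and the last sum has mean at most $B_0Lh_n$.

Call $\omega$ good if the resulting value of $\Sigma_n(\psi)$ is at least $c_0K(z)s_L/2$. By Lemma 4.2(a) and the inequalities of Chebyshev and Markov, this has probability at least $c_0/2$ for large $n$, uniformly in $\omega$. The intensity of these traps tends to infinity. By Lemma 4.2(b), $nh_n\Delta_n(h_n)\ge cn^{\gamma''}$ with probability bounded away from zero. This proves the displayed assertion, and the last one follows on taking $\gamma'>(1-\beta)/2$. ∎

For $h_n=(\log n/n)^{1/5}$, the inequality $\beta^*>1/5$ is equivalent to $a>2$. Under (A1)–(A4), the almost sure rate $(\log n/n)^{2/5}$ for $\Delta_n(h_n)$ is thus guaranteed for every $a>2$, and for no $a\in(1,2)$. Theorem 4.4 does not decide the boundary case $\beta=\beta^*$.

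## References

[1] R. Arratia (1979). *Coalescing Brownian motions on the line.* PhD Thesis, University of Wisconsin, Madison.

[2] A. Bulinski, E. Shabanovich (1998). Asymptotical behaviour for some functionals of positively and negatively dependent random fields. *Fundam. Prikl. Mat.* 4, 479–492.

[3] L. Douge (2007). Vitesses de convergence dans la loi forte des grands nombres et dans l'estimation de la densité pour des variables aléatoires associées. *C. R. Acad. Sci. Paris, Ser. I* 344, 515–518.

[4] P. Doukhan, S. Louhichi (2001). Functional estimation of a density under a new weak dependence condition. *Scand. J. Statist.* 28, 325–341.

[5] P. Doukhan, M. H. Neumann (2007). Probability and moment inequalities for sums of weakly dependent random variables, with applications. *Stochastic Process. Appl.* 117, 878–903.

[6] J. D. Esary, F. Proschan, D. W. Walkup (1967). Association of random variables, with applications. *Ann. Math. Statist.* 38, 1466–1474.

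[7] C. Henriques, P. E. Oliveira (2004). Almost optimal convergence rates for kernel density estimation under association. *Pré-Publicações do Departamento de Matemática da Universidade de Coimbra* 04–06.

[8] P. Jacob, P. E. Oliveira (1997). Kernel estimators of general Radon-Nikodym derivatives. *Statistics* 30, 25–46.

[9] G. Last, M. Penrose (2018). *Lectures on the Poisson Process.* Cambridge University Press.

[10] A. W. Marshall, I. Olkin (1967). A multivariate exponential distribution. *J. Amer. Statist. Assoc.* 62, 30–44.

[11] E. Masry (2002). Multivariate probability density estimation for associated processes: strong consistency and rates. *Statist. Probab. Lett.* 58, 205–219.

[12] F. Merlevède, M. Peligrad, E. Rio (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In: *High Dimensional Probability V*, IMS Collections 5, 273–292. arXiv:1202.4777.

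[13] C. M. Newman (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. In: *Inequalities in Statistics and Probability*, IMS Lecture Notes Monogr. Ser. 5, 127–140.

[14] P. E. Oliveira (2002). Density estimation for associated sampling: a point process influenced approach. *J. Nonparametr. Statist.* 14, 495–509.

[15] N. Ragache, O. Wintenberger (2006). Convergence rates for density estimators of weakly dependent time series. In: *Dependence in Probability and Statistics*, Lecture Notes in Statistics 187, Springer. arXiv:math/0603254.

[16] W. Stute (1982). A law of the logarithm for kernel density estimators. *Ann. Probab.* 10, 414–422.
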